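# Sharp dimension-free rates for nonlinearly preconditioned gradient flows beyond isotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the suboptimality gap of the flow $\dot x=-\nabla\phi^*(\nabla f(x))$ for convex costs in terms of the initial data alone. Oikonomidis, Bodard, Quan and Patrinos obtained such a bound, of order $1/t$, for a class of isotropic reference functions $\phi$. We replace isotropy by a square-Dini condition on the angle between $y$ and $\nabla\phi^*(y)$, which the usual coordinate-wise clipping rules satisfy uniformly in the dimension. The condition is optimal: when it fails for an angle bound that vanishes at the origin, the $1/t$ rate is lost, and we determine the loss with the exact constant in the exponent. For every isotropic reference function, our bound equals the worst-case time needed to reach a given accuracy.

## I. Introduction

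Continuous-time models isolate the geometry of a first-order method from the choice of its stepsize. For a convex cost $f$ with minimizer $x^\star$, the flow $\dot x=-\nabla f(x)$ never moves away from $x^\star$. This gives a rate of order $\|x_0-x^\star\|^2/t$, which involves neither the dimension nor the size of the sublevel sets of $f$.

Clipped and normalized methods pass the gradient through a nonlinear map before taking a step. Dual space preconditioning [2] and anisotropic gradient descent [3], [4] write this map as $\nabla\phi^*$, where $\phi^*$ is the conjugate of a convex *reference function* $\phi$. The associated flow is
$$\dot x(t)=-\nabla\phi^*(\nabla f(x(t))),\qquad x(0)=x_0. \tag{1}$$
Its main convergence theorem for convex $f$ is [1, Thm. II.4], which shows that $\phi^*(\nabla f(x(t)))=O(1/t)$. If $\phi=h\circ\|\cdot\|$ is *isotropic* and ${h^*}'(s)/s$ is nonincreasing, it also shows that
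$$f(x(t))-f_\star\le \frac{\|\nabla f(x_0)\|\,\|x_0-x^\star\|^2}{{h^*}'(\|\nabla f(x_0)\|)\,t}. \tag{2}$$

Isotropy makes (1) a time change of the ordinary gradient flow, so (2) does not cover coordinate-wise clipping. Without isotropy the distance to $x^\star$ can increase, and the customary remedy is to replace it by the radius of a sublevel set. For descent in general norms, for instance, Richtárik and Qian [5] prove a rate $O(1/K)$ after $K$ steps with such a radius and $O(K^{-1/3})$ without it. This radius cannot be bounded by the initial data.

Sharper results are available in Euclidean geometry. Siegel and Wojtowytsch [6] study the estimate $\int_0^\infty(f(x(t))-f_\star)\,dt\le\frac12\|x_0-x^\star\|^2$ for the ordinary flow and show that integrability of the gap cannot be improved in Hilbert space. Our central inequality (9) extends this estimate. Taylor, Hendrickx and Glineur [7] found the exact worst case of the proximal point method, with the constant $1/4$ that reappears below. For clipped gradient descent, Vankov et al. [8] confine the initial gap to an additive logarithmic term.

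### A. Contribution

Let $\omega(\|y\|)$ bound the tangent of the angle between $y$ and $\nabla\phi^*(y)$.

- We extend the rate (2) to non-isotropic reference functions with $\int_0^1\omega(s)^2\,ds/s<\infty$. The constants depend neither on the dimension nor on sublevel sets (Theorem II.3).
- We show that this condition is optimal. If $\omega(0+)=0$ and the integral diverges, the worst-case time to reach accuracy $\varepsilon$ is
$$\frac1\varepsilon\exp\Big(\big(\tfrac12+o(1)\big)\int_\varepsilon^1\frac{\omega(s)^2}{s}\,ds\Big)$$
(Theorem III.3). The dimension-free $1/t$ rate can fail even for separable reference functions built from one fixed $\mathcal C^2$ kernel (Proposition III.4).
- For isotropic $\phi$ we remove the condition on ${h^*}'(s)/s$ and replace (2) by the exact worst case (Theorem III.2).

### B. Notation

Inner products and norms are Euclidean, and $f_\star=\min f$. A function is *level-bounded* if its sublevel sets are bounded. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(s)/s$ is nonincreasing. It is locally Lipschitz, and it is either positive or identically zero. We call it *square-Dini* if $\int_0^1\omega(s)^2\,ds/s<\infty$. The time that (1) needs to reach accuracy $\varepsilon$ is
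$$T(\varepsilon)=\inf\{t\ge0\mid f(x(t))-f_\star\le\varepsilon\}.$$

## II. Convergence guarantees without isotropy

Our standing assumption is weaker than that of [1, Thm. II.4]. In particular, $f$ need not be level-bounded.

**Assumption II.1.**

1. $f\in\mathcal C^2(\mathbb R^n)$ is convex and has a minimizer $x^\star$.
2. $\phi^*$ is real-valued with locally Lipschitz gradient, and $\phi^*(0)=0<\phi^*(y)$ for $y\ne0$.

As observed in [1], $\frac{d}{dt}\phi^*(\nabla f(x))=-\langle\dot x,\nabla^2f(x)\dot x\rangle\le0$. Since $\phi^*$ is convex with a unique minimizer, it is level-bounded. Hence $\nabla f(x(t))$ and $\dot x(t)$ stay bounded, and the unique local solution of (1) is global.

We assume $\Delta:=f(x_0)-f_\star>0$ and fix bounds
$$R\ge\|x_0-x^\star\|,\qquad G\ge\sup_{t\ge0}\|\nabla f(x(t))\|.$$
The value $G=\infty$ is allowed. For isotropic $\phi$ one can take $G=\|\nabla f(x_0)\|$.

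For $y\neq0$, convexity gives $P(y):=\langle y,\nabla\phi^*(y)\rangle\ge\phi^*(y)>0$. The angle $\vartheta(y)$ between $y$ and $\nabla\phi^*(y)$ is therefore acute. Since $\nabla\phi^*(y)$ and $\nabla\phi^*(y)-y$ have the same component orthogonal to $y$,
$$\tan\vartheta(y)\le \|y\|\,\|\nabla\phi^*(y)-y\|/P(y). \tag{3}$$

**Assumption II.2.** There are a continuous nondecreasing $a:(0,\infty)\to(0,\infty)$ and a modulus $\omega$ such that
$$P(y)\ge\|y\|\,a(\|y\|),\qquad \tan\vartheta(y)\le\omega(\|y\|)$$
whenever $0<\phi^*(y)\le\phi^*(\nabla f(x_0))$.

Every isotropic $\phi$ satisfies this with $a={h^*}'$ and $\omega\equiv0$.

The modulus enters our bounds through an enlarged radius. If $\omega\not\equiv0$, define $\sigma_e$ for $e>0$ by $\sigma_e\,\omega(\sigma_e)=4e/R$. For $0\le\varepsilon\le\Delta$ put
$$J_\varepsilon=\int_\varepsilon^\Delta\omega(\sigma_e)^2\,\frac{de}{e},\qquad R_\varepsilon^2=R^2\exp\big(\tfrac12J_\varepsilon+\sqrt{2J_\varepsilon}\big). \tag{4}$$
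If $\omega\equiv0$, put $R_\varepsilon=R$. With $\sigma_0=0$, the substitution $e=Rs\,\omega(s)/4$ gives
$$J_\varepsilon\le\int_{\sigma_\varepsilon}^{\sigma_\Delta}\frac{\omega(s)^2}{s}\,ds+\tfrac12\,\omega(\sigma_\Delta)^2. \tag{5}$$
Thus $R_0<\infty$ when $\omega$ is square-Dini.

The function $a$ enters through a scalar variational problem. Call a real-valued nondecreasing $\gamma:(0,\Delta]\to(0,G]$ *$\rho$-admissible* if $\int_0^\Delta 2e\,\gamma(e)^{-2}de\le\rho^2$. For $0<\varepsilon<\Delta$ set
$$\mathcal T(\varepsilon,\rho)=\sup\Big\{\int_\varepsilon^\Delta\frac{de}{\gamma(e)\,a(\gamma(e))}\ \Big|\ \gamma\text{ is $\rho$-admissible}\Big\}. \tag{6}$$
If $\gamma$ is $\rho$-admissible, $m=\gamma(\varepsilon)$ and $E\ge\varepsilon$, then
$$\int_\varepsilon^\Delta\frac{2\max\{e,E\}}{\gamma(e)^2}\,de\le\rho^2-\frac{\varepsilon^2}{m^2}+\frac{(E-\varepsilon)^2}{m^2}. \tag{7}$$
To see this, write $\max\{e,E\}=e+(E-e)_+$ and use $\gamma\le m$ on $(0,\varepsilon]$ and $\gamma\ge m$ on $[\varepsilon,\Delta]$.

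**Theorem II.3.** *Let Assumptions II.1 and II.2 hold, and let $0<\varepsilon<\Delta$.*

*(i) $T(\varepsilon)$ is finite, and $\|x(t)-x^\star\|\le R_\varepsilon$ for $t\le T(\varepsilon)$.*

*(ii) $T(\varepsilon)\le\mathcal T(\varepsilon,R_\varepsilon)$.*

*(iii) If $a(s)\ge\alpha s$ for some $\alpha>0$ and all $0<s\le G$, then $T(\varepsilon)\le R_\varepsilon^2/(4\alpha\varepsilon)$. If in addition $\omega$ is square-Dini, then for all $t>0$*
$$f(x(t))-f_\star\le\frac{R_0^2}{4\alpha t},\qquad \phi^*(\nabla f(x(t)))\le\frac{R_0^2}{\alpha t^2}.$$

*(iv) If $\omega(s)=Ls$ with $L\geq0$, then (i)–(iii) also hold with $R+L\Delta$ in place of $R_\varepsilon$ and $R_0$.*

*Proof.* "(i)": Zeros of $\nabla f$ are equilibria, so by uniqueness they are not reached in finite time. The gap $e=f(x(t))-f_\star$ therefore has derivative $-P(\nabla f(x(t)))<0$. We use it as the independent variable, ranging over an interval $(\underline e,\Delta]$. Write
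$$g=\nabla f(x),\quad\gamma=\|g\|,\quad r=\|x-x^\star\|,\quad Q(e)=\int_e^\Delta\frac{2u}{\gamma(u)^2}\,du.$$
Then $dx/de=\nabla\phi^*(g)/P(g)=g/\gamma^2+w$, where $w\perp g$ and $\|w\|=\tan\vartheta(g)/\gamma$. Convexity gives $e\le\langle g,x-x^\star\rangle\le\gamma r$, and so
$$-\frac{d}{de}r^2\le-\frac{2e}{\gamma^2}+\frac{2r\,\omega(\gamma)}{\gamma}. \tag{8}$$
We claim that
$$r(e)^2+Q(e)\le R_e^2. \tag{9}$$
For $\omega\equiv0$ this follows by integrating (8). Otherwise fix $\theta>0$ and let $W=r^2+Q/(1+\theta)$, so that
$$-W'\le-\frac{\theta}{1+\theta}\,\frac{2e}{\gamma^2}+\frac{2r\,\omega(\gamma)}{\gamma}.$$
If $\gamma\le\sigma_e$, we bound $\omega(\gamma)$ by $\omega(\sigma_e)$ and maximize the resulting quadratic in $1/\gamma$. This gives $-W'\le(1+1/\theta)\,r^2\omega(\sigma_e)^2/(2e)$. If $\gamma>\sigma_e$, we drop the negative term and obtain $-W'\le2r\,\omega(\sigma_e)/\sigma_e=rR\,\omega(\sigma_e)^2/(2e)$. In both cases
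$$-W'\le\Big(1+\frac1\theta\Big)\frac{\omega(\sigma_e)^2}{2e}\max\{W,R^2\}.$$
Since $W(\Delta)\le R^2$, Grönwall's inequality yields
$$r(e)^2+Q(e)\le(1+\theta)W(e)\le R^2\exp\Big(\theta+\frac{J_e}2+\frac{J_e}{2\theta}\Big).$$
For $e<\Delta$, the choice $\theta=\sqrt{J_e/2}$ proves (9).

If $\underline e>0$, then (9) gives $\gamma\ge\underline e/R_{\underline e}$. The cost would then decrease forever at a rate bounded away from zero, which is impossible. Hence $\underline e=0$, and (i) follows because $R_e$ is nonincreasing in $e$.

"(ii)": Let $m=\gamma(e_1)$ be the minimum of $\gamma$ on $[\varepsilon,\Delta]$. Using $e_1/m\le r(e_1)$ and (9),
$$\frac{\varepsilon^2}{m^2}+Q(\varepsilon)\le\frac{e_1^2}{m^2}+Q(e_1)\le R_\varepsilon^2.$$
Let $\hat\gamma$ be the nondecreasing rearrangement of $\gamma$ on $[\varepsilon,\Delta]$, extended by $m$ on $(0,\varepsilon)$. The rearrangement inequality gives $\int_\varepsilon^\Delta2e\,\hat\gamma^{-2}de\le Q(\varepsilon)$, so $\hat\gamma$ is $R_\varepsilon$-admissible. Finally,
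$$T(\varepsilon)=\int_\varepsilon^\Delta\frac{de}{P(g)}\le\int_\varepsilon^\Delta\frac{de}{\gamma\,a(\gamma)}=\int_\varepsilon^\Delta\frac{de}{\hat\gamma\,a(\hat\gamma)}.$$

"(iii)": By (7) with $E=2\varepsilon$, every $\rho$-admissible $\gamma$ has $\int_\varepsilon^\Delta\gamma^{-2}de\le\rho^2/(4\varepsilon)$. With (ii), this bounds $T(\varepsilon)$. For $\varepsilon=f(x(t))-f_\star$ we have $T(\varepsilon)=t$, which gives the bound on the gap. Since $\phi^*\le P$ and $\phi^*(\nabla f(x(t)))$ is nonincreasing,
$$\tfrac t2\,\phi^*(\nabla f(x(t)))\le f(x(t/2))-f_\star,$$
and the last bound follows.

"(iv)": Here (8) gives $-(r^2+Q)'\le2Lr\le2L\sqrt{r^2+Q}$, so $\sqrt{r^2+Q}\le R+L\Delta$. This replaces (9) in the arguments above. ∎

For $\omega\equiv0$ and $\alpha={h^*}'(G)/G$, item (iii) recovers (2) with a constant four times smaller. The next result extracts more from item (ii).

**Proposition II.4.**

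*(i) Let $a(s)\ge s/(c+ds)$ for $0<s\le G$, where $c>0$ and $d\ge0$, and let $\varepsilon\le\Delta/2$. Then*
$$\mathcal T(\varepsilon,\rho)\le\frac{c\rho^2}{4\varepsilon}+\frac{d\rho}{2}\sqrt{1+2\ln\frac{\Delta}{2\varepsilon}}.$$
*If $a(s)=s/(c+ds)$ and $G=\infty$, each of the two terms is also a lower bound.*

*(ii) If $a(s)/s$ is nondecreasing, then $\mathcal T(\varepsilon,\rho)\le\max_{s>0}\dfrac{s\rho-\varepsilon}{s\,a(s)}$.*

*Proof.* "(i)": The integrand in (6) is at most $c\gamma^{-2}+d\gamma^{-1}$. The first part was bounded in the proof of Theorem II.3(iii). For the second, Cauchy–Schwarz and (7) with $E=2\varepsilon$ give
$$\Big(\int_\varepsilon^\Delta\frac{de}\gamma\Big)^2\le\rho^2\int_\varepsilon^\Delta\frac{de}{2\max\{e,2\varepsilon\}}=\frac{\rho^2}4\Big(1+2\ln\frac\Delta{2\varepsilon}\Big).$$
Equality holds here for the multiple of $\max\{e,2\varepsilon\}$ that makes the admissibility constraint active. The first term is approached by taking $\gamma$ equal to a constant slightly above $2\varepsilon/\rho$ on $(0,2\varepsilon]$ and very large afterwards.

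"(ii)": With $m=\gamma(\varepsilon)$, the integrand is at most $\frac m{a(m)}\gamma^{-2}$. Admissibility implies $m\rho\ge\varepsilon$, and (7) with $E=m\rho$ gives $\int_\varepsilon^\Delta\gamma^{-2}de\le(m\rho-\varepsilon)/m^2$. ∎

For the example $\nabla\phi^*(y)=y/(c+\|y\|)$ of [1], estimate (2) reads $T(\varepsilon)\le(c+G)R^2/\varepsilon$. Item (i) lowers the coefficient of $R^2/\varepsilon$ to $c/4$, so the initial gradient matters only inside a logarithm, through $\Delta\le GR$. The square-root term is a path length estimate, and a term of this type is known for quadratic costs [9]. For isotropic $\phi$ with the monotonicity opposite to that assumed in [1], item (ii) gives $f(x(t))-f_\star\le\max_{s>0}s\,(R-t\,{h^*}'(s))$.

We now apply the theorem to coordinate-wise preconditioners.

**Corollary II.5.** *Let Assumption II.1 hold with $\phi(x)=\sum_{i=1}^nh(x_i)$ and $h$ even.*

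*(i) If $s/(1+s)\le{h^*}'(s)\le s$ for $s\ge0$, then for $\varepsilon\le\Delta/2$*
$$T(\varepsilon)\le\frac{(R+\Delta)^2}{4\varepsilon}+\frac{R+\Delta}2\sqrt{1+2\ln\frac\Delta{2\varepsilon}}.$$
*This covers ${h^*}'(s)=\tanh s$, $\operatorname{arsinh}s$, $s/(1+s)$, $s/\sqrt{1+s^2}$ and $\min\{s,1\}$.*

*(ii) Suppose that*
$$h\in\mathcal C^2(\mathbb R),\quad h(0)=0,\quad\tfrac12\le h''\le2,\quad h''(v)=1+O\big(|\ln|v||^{-\beta}\big)\ \text{ as }v\to0. \tag{10}$$
*If $\beta>1/2$, then $f(x(t))-f_\star\le C/t$, where $C$ depends only on $h$, $R$ and an upper bound on $\Delta$.*

*Proof.* "(i)": We have $P(y)\ge\sum_iy_i^2/(1+|y_i|)\ge\|y\|^2/(1+\|y\|)$. The hypothesis also says that $0\le s-{h^*}'(s)\le s\,{h^*}'(s)$. Summing over the coordinates gives $\|\nabla\phi^*(y)-y\|\le P(y)$. By (3), Assumption II.2 holds with $a(s)=s/(1+s)$ and $\omega(s)=s$. Now apply Theorem II.3(iv) and Proposition II.4(i).

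"(ii)": Since ${h^*}'$ is the inverse of $h'$, (10) gives $|{h^*}'(s)-s|\le s\,\eta(s)$ for $s>0$, where $\eta(s)=C_h\max\{\beta,\ln(1/s)\}^{-\beta}$. This is a square-Dini modulus. Moreover $P(y)\ge\|y\|^2/2$. By (3), Theorem II.3(iii) applies with $\alpha=1/2$ and $\omega=2\eta$. ∎

*Remark II.6.* Separability is not needed. Suppose that $\nabla^2\phi^*$ exists and is $\nu$-Hölder near $0$, with $A=\nabla^2\phi^*(0)\succ0$. The substitution $x=A^{1/2}\tilde x$ preserves the form of (1) and reduces to $A=I$. By (3) and compactness of the sublevel sets of $\phi^*$, Assumption II.2 then holds with $a(s)=\alpha s$ and the square-Dini modulus $\omega(s)=Cs^\nu$.

## III. Worst-case costs and reference functions

We now show that both (4) and (6) are sharp. As in performance estimation [7], we prescribe finitely many gradients and take a maximum of affine functions. The following lemma turns such data into a smooth cost.

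**Lemma III.1.** *Let $\phi$ satisfy Assumption II.1. Given $z_0\in\mathbb R^n$, nonzero $g_0,\dots,g_N\in\mathbb R^n$ and $\tau_0,\dots,\tau_N>0$, put*
$$v_k=\nabla\phi^*(g_k),\quad z_{k+1}=z_k-\tau_kv_k,\quad t_k=\sum_{j<k}\tau_j,\quad e_k=\sum_{j\ge k}\tau_j\langle g_j,v_j\rangle.$$
*Let $\bar e$ be the piecewise affine function with $\bar e(t_k)=e_k$ for $0\le k\le N+1$. Assume that*
$$\langle g_j-g_k,v_k\rangle>0\quad(j<k\le N), \tag{A}$$
$$\langle g_k,z_k\rangle>e_k\quad(k\le N). \tag{B}$$
*Let $0<\varepsilon<e_0$ and $0\le\bar t<\bar e^{-1}(\varepsilon)$. Then there is a convex level-bounded $f\in\mathcal C^\infty(\mathbb R^n)$ with $f(0)=f_\star=0$, $f(z_0)=e_0$ and $\nabla f(z_0)=g_0$, such that the flow started at $z_0$ has $T(\varepsilon)>\bar t$.*

*Proof.* Let $\bar x$ be the polygonal path with $\bar x(t_k)=z_k$, and take $K>\max_k\|z_k\|$. Define
$$\ell_k(x)=e_k+\langle g_k,x-z_k\rangle,\qquad F=\max\{0,\ell_0,\dots,\ell_N,\|\cdot\|-K\}.$$
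By (B), $F$ vanishes near $0$.

The function $\bar e-\ell_j\circ\bar x$ vanishes on $[t_j,t_{j+1}]$ and has slope $\langle g_j-g_k,v_k\rangle$ on $(t_k,t_{k+1})$. This slope is positive for $k>j$ by (A). It is negative for $k<j$, because monotonicity of $\nabla\phi^*$ gives $\langle g_k-g_j,v_k\rangle\ge\langle g_k-g_j,v_j\rangle>0$. Consequently $F=\ell_0$ near $z_0$, and $F=\ell_k$ near $\bar x(t)$ for $t_k<t<t_{k+1}$. Near $z_k$, for $1\le k\le N$, we have $F=\max\{\ell_{k-1},\ell_k\}$.

Let $f_\nu$ be the convolution of $F$ with an even nonnegative mollifier of radius $1/\nu$. For large $\nu$ it has all the stated properties, except possibly the bound on $T(\varepsilon)$. Since $F$ is Lipschitz, the corresponding trajectories $x_\nu$ are equi-Lipschitz. A subsequence converges uniformly on $[0,t_{N+1}]$ to some $y$.

Suppose that $y=\bar x$ on $[0,t^*]$ with $t^*<t_{N+1}$. We show that they agree slightly longer. This is clear if $F$ is affine near $\bar x(t^*)$. Otherwise $t^*=t_k$ with $k\ge1$. On a fixed interval $[t_k,t_k+\eta]$ and for large $\nu$, the gradient $\nabla f_\nu(x_\nu)$ lies on the segment between $g_k$ and $g_{k-1}$. Monotonicity then gives
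$$\tfrac d{dt}(\ell_k-\ell_{k-1})(x_\nu)=\langle g_{k-1}-g_k,\nabla\phi^*(\nabla f_\nu(x_\nu))\rangle\ge\langle g_{k-1}-g_k,v_k\rangle>0.$$
Passing to the limit, $\ell_k(y(t))>\ell_{k-1}(y(t))$ for $t_k<t<t_k+\eta$. For these $t$ we have $F=\ell_k$ near $y(t)$, so $\dot y(t)=-v_k$, as required.

Thus $y=\bar x$, and $f_\nu(x_\nu(\bar t))\to\bar e(\bar t)>\varepsilon$ along the subsequence. ∎

The next two proofs use the same unit vectors. Given orthonormal $b_0,b_1,\dots$ and numbers $\mu_k\in(0,1)$, let
$$u_0=b_0,\qquad u_k=\mu_ku_{k-1}+\sqrt{1-\mu_k^2}\;b_k. \tag{11}$$
For $j<k$, the vector $u_k-\mu_{j+1}\cdots\mu_k\,u_j$ lies in the span of $b_{j+1},\dots,b_k$.

**Theorem III.2.** *Let $\phi=h\circ\|\cdot\|$ satisfy Assumption II.1, let $a={h^*}'$, and let $0<\varepsilon<\Delta<GR$. Consider all dimensions $n$ and all pairs $(f,x_0)$ that satisfy Assumption II.1 and*
$$f(x_0)-f_\star=\Delta,\qquad\|\nabla f(x_0)\|\le G,\qquad\|x_0-x^\star\|\le R.$$
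*The supremum of $T(\varepsilon)$ over this class equals $\mathcal T(\varepsilon,R)$. It does not change if $f$ is required to be $\mathcal C^\infty$ and level-bounded.*

*Proof.* The upper bound is Theorem II.3(ii).

For the lower bound let $\gamma$ be $R$-admissible, and pick $\bar s\in(\Delta/R,G)$. Replacing $\gamma^{-2}$ by a convex combination with $\bar s^{-2}$ makes the integral constraint strict. Replacing $\gamma$ next by its right-endpoint values on a partition of $(0,\Delta]$ keeps it strict. By bounded convergence, both operations can be done with an arbitrarily small change of the integral in (6). We may thus assume that $\gamma=s_k$ on $(e_{k+1},e_k]$, where
$$\Delta=e_0>\dots>e_{N+1}=0,\qquad G\ge s_0>\dots>s_N>0,\qquad\sum_{k=0}^N\frac{e_k^2-e_{k+1}^2}{s_k^2}<R^2.$$

Use (11) with $\mu_k\ge s_k/s_{k-1}$. For $\eta\ge0$ set
$$g_k=s_ku_k,\qquad\tau_k=\frac{e_k-e_{k+1}}{s_k\,a(s_k)},\qquad z_k=\eta u_N+\sum_{j\ge k}\frac{e_j-e_{j+1}}{s_j}\,u_j.$$
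Since $v_k=a(s_k)u_k$, these agree with the definitions in Lemma III.1, and $\bar e^{-1}(\varepsilon)$ is the integral in (6).

For $j>k$ we have $\langle g_k,u_j\rangle=s_k\mu_{k+1}\cdots\mu_j\ge s_j$. Hence $\langle g_k,z_k\rangle\ge e_k+\eta s_N$, and (A) and (B) hold whenever $\eta>0$ and all $\mu_k>s_k/s_{k-1}$.

In the limiting case $\eta=0$, $\mu_k=s_k/s_{k-1}$, we have $\langle g_k,z_k\rangle=e_k$ and $\langle g_k,z_{k+1}\rangle=e_{k+1}$. Therefore
$$\|z_k\|^2-\|z_{k+1}\|^2=\langle z_k-z_{k+1},z_k+z_{k+1}\rangle=\frac{e_k^2-e_{k+1}^2}{s_k^2},$$
and summing gives $\|z_0\|<R$. This persists when $\eta$ and the $\mu_k$ are increased slightly, so Lemma III.1 completes the proof. ∎

We turn to the square-Dini condition. Call $(f,x_0)$ a *normalized instance* if $f\in\mathcal C^\infty(\mathbb R^n)$ is convex and level-bounded, $\|\nabla f(x_0)\|\le1$, and some minimizer lies within distance $1$ of $x_0$. For a modulus $\omega$, let $T_\omega(\varepsilon)$ be the supremum of $T(\varepsilon)$ over all $n$, all normalized instances, and all even $\phi\in\mathcal C^\infty(\mathbb R^n)$ with
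$$\phi(0)=0,\qquad\tfrac12I\preceq\nabla^2\phi\preceq2I,\qquad\tan\vartheta(y)\le\omega(\|y\|)\ \text{ for all }y\ne0.$$
All these problems satisfy the standing assumption of [1].

**Theorem III.3.** *Let $\omega$ be a modulus with $\omega(0+)=0$, and put $\Omega(\varepsilon)=\int_\varepsilon^1\omega(s)^2\,ds/s$. Then $T_\omega(\varepsilon)=O(1/\varepsilon)$ if and only if $\omega$ is square-Dini. If it is not, then*
$$\ln\big(\varepsilon\,T_\omega(\varepsilon)\big)=\big(\tfrac12+o(1)\big)\,\Omega(\varepsilon)\qquad\text{as }\varepsilon\to0.$$

*Proof.* Theorem II.3(iii) with $\alpha=1/2$, $R=1$ and $\Delta\le1$ gives $\varepsilon T(\varepsilon)\le R_\varepsilon^2/2$. This settles the case $\omega\equiv0$. Otherwise $\sigma_\varepsilon\ge\varepsilon$ for small $\varepsilon$, so (5) gives $J_\varepsilon\le\Omega(\varepsilon)+O(1)$. Both upper bounds follow. It remains to prove the lower bound when $\Omega(\varepsilon)\to\infty$.

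*Step 1: the data.* Fix $\lambda\in(\frac12,1)$ and put
$$\delta=(1-\lambda)/4,\qquad s_k=s_0\lambda^k,\qquad\omega_k=\lambda^3\omega(s_k).$$
Here $s_0\le\frac12$ is small, depending only on $\lambda$ and $\omega$; in particular $\omega_0\le\delta$. Let $N$ be the first index with $\omega_Ns_N\le4\varepsilon$, so that $N\ge1$ for small $\varepsilon$. Set $B_0=1$, $t_0=0$ and, for $k<N$,
$$B_{k+1}^2=B_k^2\Big(1+\frac{1-\lambda^2}4\,\omega_k^2\Big),\qquad t_{k+1}=\frac{\omega_kB_k}{2s_k},\qquad\tau_k=t_{k+1}-t_k.$$
The $\tau_k$ are positive because $\omega_k/s_k$ is nondecreasing and $B_k$ is increasing.

Let $z_0,b_0,\dots,b_{N-1}$ be orthonormal, and use (11) with all $\mu_k$ equal to some $\mu\in[\lambda,1)$. For $k<N$ define
$$v_k=s_ku_k,\qquad z_{k+1}=z_k-\tau_kv_k,\qquad g_k=v_k+\omega_ks_k\frac{p_k}{\|p_k\|},$$
where $p_k$ is the component of $z_k$ orthogonal to $u_k$. It is nonzero since $\langle p_k,z_0\rangle=1$. A reference function with $\nabla\phi^*(g_k)=v_k$ is built in Step 3. As $p_j$ is orthogonal to $u_j$ and to $b_{j+1},b_{j+2},\dots$, we have
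$$\langle g_j,v_k\rangle=\langle v_j,v_k\rangle=(\mu/\lambda)^{k-j}s_k^2\qquad(j\le k<N). \tag{12}$$
Put $e_N=2\varepsilon$ and $e_k=e_{k+1}+\tau_ks_k^2$ for $k<N$.

*Step 2: conditions (A) and (B).* First take $\mu=\lambda$. By (12), $\langle z_k,u_k\rangle=-s_kt_k$ and $\langle z_{k+1},u_k\rangle=-s_kt_{k+1}$. Hence
$$\|z_k\|^2=\|p_k\|^2+s_k^2t_k^2,\qquad\|z_{k+1}\|^2=\|p_k\|^2+s_k^2t_{k+1}^2.$$
Since $s_kt_{k+1}=\omega_kB_k/2$, induction gives $\|p_k\|=B_k$ for $k<N$, and then $\|z_N\|>B_N$.

Let $M_k=\omega_ks_kB_k$. Then $\langle g_k,z_k\rangle=M_k-t_ks_k^2$, so (B) for $k<N$ says that $E_k:=e_k+t_ks_k^2<M_k$. The choice of $N$ gives $E_{N-1}=2\varepsilon+M_{N-1}/2<M_{N-1}$. For $k<N-1$ we have $E_k=E_{k+1}+(1-\lambda^2)M_k/2$ and $M_{k+1}\le\lambda(1+\omega_0^2/8)M_k$. Thus $E_{k+1}<M_{k+1}$ implies
$$E_k<\Big(1-\frac{(1-\lambda)^2}2+\frac{\omega_0^2}8\Big)M_k\le M_k.$$
This proves (B) for $k<N$. By (12), we also get $\langle g_j,z_N\rangle-e_N=\langle g_j,z_j\rangle-e_j>0$ for $j<N$.

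Now increase $\mu$ slightly. The strict inequalities $\langle g_j,z_j\rangle>e_j$, $\langle g_j,z_N\rangle>2\varepsilon$ and $\|z_N\|>B_N$ persist, and (12) gives (A) for $k<N$. Finally, set
$$g_N=v_N=\kappa\,z_N/\|z_N\|^2,\qquad\tau_N=2\varepsilon/\|g_N\|^2,$$
with $\kappa$ slightly larger than $2\varepsilon$. Then (A) and (B) hold for $k=N$ too, and $\|g_N\|<2\varepsilon/B_N$. In particular,
$$\bar e^{-1}(\varepsilon)>\tau_N/2>B_N^2/(4\varepsilon). \tag{13}$$

*Step 3: the reference function.* Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $r|\chi'(r)|\le1$. Such a function exists because $\int_0^1dr/r=\infty$. Define
$$\zeta_k(y)=\langle v_k-g_k,y-g_k\rangle\,\chi\Big(\frac{\|y-g_k\|}{\delta s_k}\Big),\qquad\psi(y)=\tfrac12\|y\|^2+\sum_{k<N}\big(\zeta_k(y)+\zeta_k(-y)\big).$$
The two terms with index $k$ have disjoint supports inside the shell $(1-\delta)s_k\le\|y\|\le(1+2\delta)s_k$. These shells are pairwise disjoint. They do not contain $g_N$, because $\|g_N\|<2\varepsilon<s_{N-1}/2$. Hence $\nabla\psi(g_k)=v_k$ for all $k\le N$.

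We have $\|\nabla^2\zeta_k\|\le C\omega_k/\delta$, with $C$ depending only on $\chi$. For small $s_0$ it follows that $\frac12I\preceq\nabla^2\psi\preceq2I$. Thus $\phi:=\psi^*$ is smooth and even, vanishes at $0$, obeys the same Hessian bounds, and has $\phi^*=\psi$.

To check the angle, note that $\nabla\zeta_k(y)$ is the image of $v_k-g_k$ under a symmetric matrix with eigenvalues $\chi(r)$ and $\chi(r)+r\chi'(r)$, where $r=\|y-g_k\|/(\delta s_k)$. Both lie in $[-1,1]$. In the $k$th shell we have $\|y\|\ge\lambda s_k$, so
$$\|\nabla\psi(y)-y\|\le\omega_ks_k\le(\omega_k/\lambda)\|y\|.$$
Therefore $\sin\vartheta(y)\le\omega_k/\lambda$, and for small $s_0$
$$\tan\vartheta(y)\le\omega_k/\lambda^2=\lambda\,\omega(s_k)\le\omega(\lambda s_k)\le\omega(\|y\|).$$
Outside the shells $\vartheta(y)=0$.

*Step 4: the rate.* Since $\|z_0\|=1$ and $\|g_0\|\le1$, Lemma III.1 and (13) give $\varepsilon T_\omega(\varepsilon)\ge B_N^2/4$. Using $\ln(1+u)\ge\lambda u$ for $0\le u\le1-\lambda$ and the monotonicity of $\omega$,
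$$\ln B_N^2\ge\frac{\lambda^7(1-\lambda^2)}4\sum_{k<N}\omega(s_k)^2\ge\frac{\lambda^7(1-\lambda^2)}{4\ln(1/\lambda)}\big(\Omega(s_N)-\Omega(s_0)\big).$$
Because $\varepsilon\ge\omega_Ns_N/4$, we have $\Omega(\varepsilon)-\Omega(s_N)\le\omega(s_N)^2\ln(4/\omega_N)=O(1)$. Hence
$$\liminf_{\varepsilon\to0}\frac{\ln(\varepsilon T_\omega(\varepsilon))}{\Omega(\varepsilon)}\ge\frac{\lambda^7(1-\lambda^2)}{4\ln(1/\lambda)},$$
and the right-hand side tends to $1/2$ as $\lambda\to1$. ∎

For example, if $\omega(s)=c\,(\ln\frac1s)^{-1/2}$ near $0$, then $T_\omega(\varepsilon)=\varepsilon^{-1}(\ln\frac1\varepsilon)^{c^2/2+o(1)}$.

The reference function in this proof depends on $\varepsilon$. Our last result uses a single scalar kernel, and shows that the exponent $1/2$ in Corollary II.5(ii) cannot be lowered.

**Proposition III.4.** *For every $\beta\in(0,\frac12)$ there is an even $h$ satisfying (10) such that, with $\phi(x)=\sum_ih(x_i)$, the quantity $\varepsilon T(\varepsilon)$ is unbounded over all $n$, all normalized instances and all $\varepsilon>0$.*

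*Proof.* Let $N$ be large; all $o(1)$ terms refer to $N\to\infty$ and are uniform in the indices. With an absolute constant $c\in(0,1]$ chosen below, put
$$\delta=(N\ln N)^{-\beta},\quad\lambda=N^{-2},\quad s_k=3^{-N}\lambda^k,\quad r_k=(1+c^2\delta^2)^{k/2},\quad q_k=c\delta r_ks_k.$$
Let $n=3^N$ and regard vectors as random variables on the uniform space $\{1,\dots,n\}$, so that $\langle x,y\rangle=n\,\mathbb E[xy]$. Take independent $Y_0,\dots,Y_{N-1}$, each equal to $2$ with probability $\frac13$ and to $-1$ otherwise. Start from $z_0\equiv1$ and $v_{-1}=0$. For $k<N$, let $\xi_k=\operatorname{sign}z_k$, with $\operatorname{sign}0=1$, and set
$$v_k=2\lambda^2v_{k-1}+s_k\xi_kY_k,\quad g_k=(1+\delta\mathbf 1_{Y_k=2})\,v_k,\quad\tau_k=q_k/s_k^2,\quad z_{k+1}=z_k-\tau_kv_k.$$
By induction $|v_k|\le3s_k$ and $|v_k-s_k\xi_kY_k|\le6\lambda s_k$. Since $\mathbb EY_k=0$ and $\mathbb EY_k^2=2$, conditioning gives
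$$\mathbb E[g_jv_k]=(2\lambda^2)^{k-j}\,\mathbb E[g_jv_j]=(2+o(1))\,2^{k-j}s_k^2\qquad(j\le k<N). \tag{14}$$
This proves (A) for $k<N$.

The variable $z_k$ differs by at most $6N\lambda r_k=o(r_k)$ from the martingale $m_k=1-c\delta\sum_{j<k}r_j\xi_jY_j$. Its square function $S_k=(1+c^2\delta^2\sum_{j<k}r_j^2Y_j^2)^{1/2}$ lies in $[r_k,2r_k]$, so $\mathbb Em_k^2\ge r_k^2$. Burkholder's inequality [10] states that $\mathbb Em_k^4\le C\,\mathbb ES_k^4$ with an absolute constant $C$. Hölder's inequality gives $\mathbb E|m_k|\ge(\mathbb Em_k^2)^{3/2}(\mathbb Em_k^4)^{-1/2}$. Hence $\mathbb E|z_k|\ge c_0r_k$ for $k\le N$, with $c_0\in(0,1]$ independent of $c$ and $N$. Choose $c=c_0/12$. Then, for $k<N$,
$$\mathbb E[g_kz_k]=\big(\tfrac23\delta+O(\lambda)\big)s_k\,\mathbb E|z_k|\ge(8-o(1))\,q_k.$$

Complete the data by
$$e_N=nq_N,\qquad g_N=v_N=2e_Nz_N/\|z_N\|^2,\qquad\tau_N=e_N/\|g_N\|^2.$$
Because $q_{k+1}\le2\lambda q_k$, (14) yields $e_k=(2+o(1))nq_k$ and $\langle g_k,z_N\rangle\ge(6-o(1))nq_k>2e_N$ for $k<N$. Thus (A) and (B) hold for all indices. From $|z_N|\le1+3Nr_N$ and $\mathbb Ez_N^2\ge c_0^2r_N^2$ we also get $|v_N|=O(Ns_N)=o(s_{N-1})$.

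We next build the kernel. Take a smooth $\chi$ supported in $[1.5,2.5]$ and equal to $1$ on $[1.9,2.1]$. Choose an increasing sequence $\mathcal N$ of large integers, so sparse that for each $N\in\mathcal N$ the number $3^{1-N}$ is smaller than every nonzero entry of every $|v_k|$ built for earlier members. Writing $\delta_N$ and $s_{N,k}$ to show the dependence on $N$, define $h(0)=0$ and
$$h'(v)=v\Big(1+\sum_{N\in\mathcal N}\delta_N\sum_{k<N}\chi\big(|v|/s_{N,k}\big)\Big).$$
The summands have disjoint supports. On those belonging to $N$ we have $|h''-1|=O(\delta_N)$ and $|\ln|v||\le3N\ln N$, so (10) holds. The entrywise bounds above show that $h'(v_k)=g_k$, that is, $v_k=\nabla\phi^*(g_k)$, for all $k\le N$ and $N\in\mathcal N$.

Lemma III.1 with $\varepsilon=e_N/2$ and $\bar t=\tau_N/2$ now provides a cost with
$$\frac{\varepsilon\,T(\varepsilon)}{\|z_0\|^2}\ge\frac{\mathbb Ez_N^2}{16}\ge\frac{c_0^2}{16}(1+c^2\delta^2)^N.$$
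The right-hand side is unbounded because $N\delta^2\to\infty$. Finally, $\|g_0\|\le4\cdot3^{-N/2}\le1$. Replacing $f$ by $f(\|z_0\|\,\cdot)/\|z_0\|$ and $z_0$ by $z_0/\|z_0\|$ gives a normalized instance, and divides both the gap and the time by $\|z_0\|$. ∎

## IV. Conclusion

A $1/t$ rate for (1) in terms of the initial data does not require isotropy. Among angle bounds that vanish at the origin, it is guaranteed by exactly the square-Dini ones, and for the others the radius (4) describes the loss with the correct leading constant in the exponent. For isotropic reference functions, the same estimate is the exact worst case.

Our lower bounds let the dimension grow, and they do not assert that every individual reference function violating the condition is slow. The borderline exponent $\beta=1/2$ for separable kernels, and the corresponding threshold for the discrete-time method, are left open.
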